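# A SHORT PROOF OF LAURENT'S THEOREM ON EFFICIENT ESTIMATION OF INTEGRAL FUNCTIONALS OF A DENSITY

Claude

*Autonomous unpublished manuscript*

Laurent (1996) constructed an estimator of $\int\phi(f,\cdot)$ and determined its limit law and its asymptotic quadratic risk. We give a short proof of this theorem, for the same estimator and under assumptions implied by the original ones. The density $f$ is bounded, $\phi$ has three bounded derivatives, a preliminary estimator based on $o(n)$ observations has $\mathbb L^3$ error $o(n^{-1/6})$ in sixth mean, and $o(n)$ basis functions approximate $f$ within $o(n^{-1/4})$ in $\mathbb L^2$. The proof writes the difference between the estimation error and its linear approximation as a sum of three orthogonal terms and bounds each one directly. This also yields a finite-sample inequality.

*AMS subject classifications.* 62G05, 62G07, 62G20.

*Key words and phrases.* Integral functionals, projection estimators, Hoeffding decomposition, asymptotic linearity, information bound.

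## 1. Introduction

We observe independent variables $X_1,\dots,X_n$ with unknown density $f$ relative to a measure $\mu$, and we wish to estimate $T(f)=\int\phi(f(x),x)\,d\mu(x)$. Following work of Levit (1978) and of Bickel and Ritov (1988), Laurent (1996) expanded $\phi$ to second order around a preliminary estimator $\hat f$. She estimated the linear term by a sample mean and the quadratic term by a projection $U$-statistic. Her Theorem 2 shows, under assumptions recalled in Section 3, that the resulting estimator $\hat T_n$ satisfies

$$\sqrt n\,\big(\hat T_n-T(f)\big)\to\mathscr N\big(0,C(f,\phi)\big),\qquad nE\big(\hat T_n-T(f)\big)^2\to C(f,\phi),\tag{1.1}$$

where

$$C(f,\phi)=\int\phi'(f)^2f-\Big(\int\phi'(f)f\Big)^2 .$$

Here and below, primes denote derivatives in the first argument, and $\phi(f)$ stands for $x\mapsto\phi(f(x),x)$. For smooth $\phi$, the theorem covers periodic Hölder densities of order $s>d/4$ on $[0,1]^d$. Birgé and Massart (1995) showed that the rate $n^{-1/2}$ is in general unattainable when $s<d/4$.

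The original proof takes about ten pages. It first obtains a risk expansion for the $U$-statistic, by bounding quadruple sums and approximating nine covariances. It then applies this expansion with a random weight and computes the limits of two variances and a covariance, which turn out to cancel.

Two observations remove these computations.

1. The expectation of the $U$-statistic is a known quadratic form in $f$. By polarization, this form also determines the linear part of the $U$-statistic exactly, so no risk expansion is needed.
2. Adding that linear part to the sample mean produces the derivative of the Taylor polynomial of $\phi$, which is pointwise close to $\phi'(f)$. The cancellation therefore occurs before any moment is taken.

What remains is a single mean-square bound. The whole proof of (1.1) is in Sections 4.1 and 4.2, and the only limit theorem it uses is the ordinary central limit theorem.

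The tools are not new. The estimator, its bias formula and the use of the decomposition of Hoeffding (1948) are Laurent's. The closest argument we know is that of Giné and Nickl (2008, Theorem 1), who compare a kernel estimator of $\int f^2$ with its linear approximation in mean square; their problem involves neither a weight nor a preliminary estimator. The division of the error into Taylor bias, truncation bias and $U$-statistic variance is basic to the theory of higher order influence functions [Robins, Li, Tchetgen and van der Vaart (2009), van der Vaart (2014)]. Robins, Li, Tchetgen Tchetgen and van der Vaart (2016) express Hoeffding components through kernel operators, and (4.2) below is a weighted form of the identity behind the twicing kernels of Newey, Hsieh and Robins (2004). In white noise, finite rank truncation of the second derivative goes back to Ibragimov, Nemirovskii and Khas'minskii (1986); see also Nemirovski (2000).

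Among later uses of Laurent's construction, Da Veiga and Gamboa (2013) keep the intermediate risk expansion. Krishnamurthy, Kandasamy, Póczos and Wasserman (2014) bound the terms separately, which gives the rate but not the constant. Our contribution is a direct route to both statements in (1.1), together with the inequality (3.3).

Sections 2 and 3 define the estimators and state the results, including the application to Hölder classes. Section 4 contains the proofs. The Appendix shows that $C(f,\phi)$ cannot be improved when the model is locally rich enough.

## 2. Estimation of $\int f^2\psi$

All functions are real and measurable, and integrals and $\mathbb L^q$ norms refer to $\mu$. The density $f$ is bounded, hence square integrable. We write $Ph=\int hf$ and, for $N\ge2$,

$$P_Nh=\frac1N\sum_{j=1}^Nh(X_j),\qquad U_Nk=\frac1{N(N-1)}\sum_{1\le j\ne l\le N}k(X_j,X_l).$$

Fix an orthonormal basis $(p_i)_{i\in D}$ of $\mathbb L^2(\mu)$ and a finite nonempty set $M\subset D$. Let $S=S_M$ be the orthogonal projection onto the span of $(p_i)_{i\in M}$, and let $R=\mathrm{Id}-S$. For a bounded function $\psi$, Laurent's estimator of $\int f^2\psi$ is $\hat\theta_N(\psi)=U_Nk$, where

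$$k(x,y)=2\sum_{i\in M}p_i(x)(p_i\psi)(y)-\sum_{i,i'\in M}p_i(x)p_{i'}(y)\int p_ip_{i'}\psi.\tag{2.1}$$

**THEOREM 1.** *If $f$ and $\psi$ are bounded and $N\ge2$, then*

$$\hat\theta_N(\psi)=\int\psi f^2-\int\psi(Rf)^2+2(P_N-P)\big[\psi f-R(\psi Rf)\big]+Z,\tag{2.2}$$

*where $Z$ is centered, is uncorrelated with $P_Nh$ for every $h\in\mathbb L^2(P)$, and satisfies*

$$EZ^2\le16\,\|f\|_\infty^2\|\psi\|_\infty^2\,\frac{|M|}{N^2}.\tag{2.3}$$

**COMMENT.** The error in the linear term has $\mathbb L^2$ norm at most $2\|\psi\|_\infty\|Rf\|_2$, whether or not the basis approximates $\psi f$ well. This is why a random weight $\psi$ will require no extra work.

## 3. Estimation of $\int\phi(f)$

### 3.1. Main results

Let $J$ be a compact interval. We assume the following.

**H1.** The density $f$ takes its values in $J$, and $\phi(f)$ is integrable. For each $x$, the function $\phi(\cdot,x)$ is $C^3$ on $J$. The derivatives $\phi'$, $\phi''$ and $\phi'''$ are bounded uniformly in $u\in J$ and $x$, and $L$ denotes a common bound for $|\phi''|$ and $|\phi'''|$.

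**H2.** The preliminary estimator $\hat f$ depends only on the last $n_1$ observations, takes its values in $J$, and satisfies $E\|\hat f-f\|_3^6<\infty$. Moreover $N=n-n_1\ge2$.

The second-order Taylor polynomial of $\phi(\cdot,x)$ at $\hat f(x)$ is

$$q(u,x)=G(x)+H(x)u+K(x)u^2,\tag{3.1}$$

where

$$G=\phi(\hat f)-\phi'(\hat f)\hat f+\tfrac12\phi''(\hat f)\hat f^2,\qquad H=\phi'(\hat f)-\phi''(\hat f)\hat f,\qquad K=\tfrac12\phi''(\hat f).$$

Laurent's estimator is

$$\hat T_n=\int G+P_NH+\hat\theta_N(K),\tag{3.2}$$

computed with a set $M=M_n$. (The double sums printed in her Theorem 2 run up to $n$, but the accompanying text restricts them to the first $N$ observations.) We write $a_n\approx b_n$ when $a_n/b_n$ is bounded away from zero and infinity.

**THEOREM 2.** *Assume* H1 *and* H2, *and set $\Delta_n=\hat T_n-T(f)-(P_N-P)\phi'(f)$.*

(i) *We have*

$$E\Delta_n^2\le5L^2\Big[E\|\hat f-f\|_3^6+\|f-S_{M_n}f\|_2^4+\|f\|_\infty^2\frac{|M_n|}{N^2}\Big].\tag{3.3}$$

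(ii) *Both statements in* (1.1) *hold if*

$$\frac{n_1}n\to0,\qquad\frac{|M_n|}n\to0,\qquad nE\|\hat f-f\|_3^6\to0,\qquad n\|f-S_{M_n}f\|_2^4\to0.\tag{3.4}$$

(iii) *In particular,* (1.1) *holds if $f=\sum a_ip_i$ with $\sum a_i^2/c_i^2\le1$, and if, for some $\alpha>1/6$,*

$$\sup_{i\notin M_n}c_i^4\approx\frac{|M_n|}{n^2},\qquad\frac{|M_n|}n\to0,\qquad n_1\approx\frac n{\log n},\qquad E\|\hat f-f\|_3^6=O(n_1^{-6\alpha}).$$

**COMMENTS.**

1. Part (iii) contains Theorem 2 of Laurent (1996). There $a\le f\le b$ and $J=[a-\varepsilon,b+\varepsilon]$. She assumes $E\|\hat f-f\|_p^l=O(n_1^{-l\alpha})$ for all finite $p\ge2$ and all integers $l\ge1$; we use only $p=3$, $l=6$. Her assumption that $S_{M_n}g\to g$ for every $g\in\mathbb L^2(\mu)$ is not used.

2. The convergence of the risk is uniform over any class of densities satisfying H1 on which (3.4) holds uniformly.

We now turn to Hölder classes, with $\mu$ the Lebesgue measure on $[0,1]^d$. Let $s_j=r_j+\alpha_j$, where $r_j\ge0$ is an integer and $0<\alpha_j\le1$, and define $s$ by $d/s=\sum_j1/s_j$. Let $\mathscr F$ be the set of densities with values in $[a,b]\subset J$ whose periodic extension is $r_j$ times differentiable in the $j$th variable and satisfies

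$$|\partial_j^{r_j}f(x+ye_j)-\partial_j^{r_j}f(x)|\le A|y|^{\alpha_j},\qquad x\in\mathbb R^d,\ y\in\mathbb R,\ 1\le j\le d.\tag{3.5}$$

Here $e_j$ is the $j$th unit vector. With $A=2C$, this set contains all members of Laurent's class $F_{r,\alpha,C}$ that take values in $[a,b]$. For $(p_i)_{i\in\mathbb Z^d}$ we take the real tensor product Fourier basis, in which $p_i$ has frequency $|i_j|$ in the $j$th variable.

To define a preliminary estimator, fix an even $C^\infty$ function $\chi$ with values in $[0,1]$, equal to 1 near the origin and to 0 outside $[-1,1]$. For $t\in[1,\infty)^d$, consider the kernel of de la Vallée Poussin type

$$W_t(x)=\prod_{j=1}^d\sum_{l\in\mathbb Z}\chi(l/t_j)\cos(2\pi lx_j).$$

Put $\kappa=n_1^{d/(2s+d)}$ and $\tau_j=\kappa^{s/(ds_j)}$, and let

$$\tilde f(x)=\frac1{n_1}\sum_{l=N+1}^nW_\tau(x-X_l).$$

**COROLLARY 1.** *Let $f\in\mathscr F$ with $s>d/4$, and assume* H1. *Choose $0<s_j'\le s_j$ so that $s'$, defined by $d/s'=\sum_j1/s_j'$, exceeds $d/4$. Take*

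$$n_1\approx n/\log n,\qquad m\approx n^{2d/(d+4s')},\qquad M_n=\{i:\ |i_j|\le m^{s'/(ds_j')}\text{ for all }j\}.$$

*Then* (1.1) *holds in each of the following cases.*

(a) *$\hat f=\min(b,\max(a,\tilde f))$. In this case the convergence of the risk is uniform over $\mathscr F$.*

(b) *$J=[a-\varepsilon,b+\varepsilon]$ with $\varepsilon>0$, and $\bar f$ is an estimator based on the last $n_1$ observations such that $nE\|\bar f-f\|_\infty^6\to0$. We set $\hat f=\bar f$ if all values of $\bar f$ lie in $J$, and otherwise $\hat f$ is a fixed function with values in $J$.*

**COMMENT.** Case (b) contains Laurent's Corollary 1. She takes for $\bar f$ the kernel estimator of Ibragimov and Khas'minskii (1980, 1981) and quotes their bound

$$E\|\bar f-f\|_\infty^6=O\big((\log n_1/n_1)^{6s/(2s+d)}\big),$$

which is $o(1/n)$ when $s>d/4$. Case (a) reaches the same conclusion without any outside result on density estimation. For $d=1$ periodicity can be dropped, as Laurent also observed; see the end of Section 4.3.

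### 3.2. Entropy estimation

Take $\phi(u,x)=u\log u$ on $[0,1]^d$ and $J=[a,b]$, with $0<a\le1$. Then H1 holds with $L=a^{-2}$, and (3.2) becomes

$$\hat T_n=-\frac12\int\hat f+P_N\log\hat f+\frac12\hat\theta_N(1/\hat f).$$

For $f\in\mathscr F$ and $s>d/4$, Corollary 1(a) gives (1.1) with $C(f,\phi)=\operatorname{Var}(\log f(X_1))$.

## 4. Proofs

### 4.1. Proof of Theorem 1

Formula (2.1) says that $k(x,y)=\sum_{i\in M}p_i(x)v_i(y)$, where $v_i=(\mathrm{Id}+R)(\psi p_i)$. By orthonormality,

$$\iint k^2=\sum_{i\in M}\|v_i\|_2^2\le4\|\psi\|_\infty^2|M|.\tag{4.1}$$

It also gives, for every $u\in\mathbb L^2(\mu)$,

$$\iint k(x,y)u(x)u(y)=2\int\psi\,u\,Su-\int\psi(Su)^2=\int\psi u^2-\int\psi(Ru)^2.\tag{4.2}$$

Replace $k$ by its symmetrization. This changes neither $U_Nk$ nor (4.2), and it does not increase $\iint k^2$. Polarizing (4.2) and using that $R$ is self-adjoint, we get

$$\iint k(x,y)u(x)f(y)=\int\psi uf-\int\psi\,(Ru)(Rf)=\int u\,\big[\psi f-R(\psi Rf)\big].$$

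Since $u$ is arbitrary, the function $k_1(x)=Ek(x,X_1)$ satisfies

$$k_1=\psi f-R(\psi Rf)\quad\text{a.e.},\qquad Pk_1=\int\psi f^2-\int\psi(Rf)^2.$$

Now put $k_2(x,y)=k(x,y)-k_1(x)-k_1(y)+Pk_1$ and $Z=U_Nk_2$. Then $U_Nk=Pk_1+2(P_N-P)k_1+Z$, which is (2.2).

The kernel $k_2$ has $P$-mean zero in each variable separately. Hence the variables $k_2(X_j,X_l)$, $j<l$, are orthogonal to one another and to every square integrable function of a single observation. This gives the stated orthogonality of $Z$, and also

$$EZ^2=\frac{2\,Ek_2^2(X_1,X_2)}{N(N-1)}\le\frac4{N^2}Ek^2(X_1,X_2)\le\frac{4\|f\|_\infty^2}{N^2}\iint k^2.$$

Together with (4.1), this proves (2.3). □

### 4.2. Proof of Theorem 2

Condition on the last $n_1$ observations, so that $\hat f$ is a fixed function. Put

$$\delta=\|\hat f-f\|_3^3,\qquad\eta=\|Rf\|_2^2,\qquad\rho=q-\phi.$$

Both $\rho$ and $\rho'$ vanish at $u=\hat f(x)$, and

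$$|\rho''(u,x)|=|\phi''(\hat f(x),x)-\phi''(u,x)|\le\min\big(2L,\ L|u-\hat f(x)|\big).$$

Integration in $u$ therefore gives

$$|\rho(f)|\le\frac L6|f-\hat f|^3,\qquad\rho'(f)^2\le2L|f-\hat f|\cdot\frac L2|f-\hat f|^2=L^2|f-\hat f|^3.\tag{4.3}$$

In particular $G=\phi(f)+\rho(f)-Hf-Kf^2$ is integrable, so $\hat T_n$ is well defined.

Insert (2.2), with $\psi=K$, into (3.2). Since $G+Hf+Kf^2=q(f)$ and $H+2Kf=q'(f)$, we obtain the exact identity

$$\Delta_n=\beta+(P_N-P)h+Z,\tag{4.4}$$

where

$$\beta=\int\rho(f)-\int K(Rf)^2,\qquad h=\rho'(f)-2R(KRf).$$

By (4.3) and $|K|\le L/2$,

$$|\beta|\le\frac L2(\delta+\eta),\qquad\|h\|_2^2\le2L^2(\delta+\eta).$$

The three terms in (4.4) are orthogonal by Theorem 1. Using $Ph^2\le\|f\|_\infty\|h\|_2^2$ and (2.3), we find

$$E(\Delta_n^2\mid\hat f)\le L^2\Big[\frac{(\delta+\eta)^2}4+\frac{2\|f\|_\infty(\delta+\eta)}N+\frac{4\|f\|_\infty^2|M|}{N^2}\Big]\le5L^2\Big[\delta^2+\eta^2+\frac{\|f\|_\infty^2|M|}{N^2}\Big].$$

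The last step uses $2xy\le x^2+y^2$ and $|M|\ge1$. Taking expectations proves (i).

Under (3.4), we have $n/N\to1$, and (i) shows that $\sqrt n\,\Delta_n\to0$ in mean square. The variable $\sqrt n(P_N-P)\phi'(f)$ has second moment $(n/N)C(f,\phi)$, and it converges in law to $\mathscr N(0,C(f,\phi))$ by the central limit theorem. This proves the first statement in (1.1). The second follows from the triangle inequality:

$$\Big|\sqrt{nE\big(\hat T_n-T(f)\big)^2}-\sqrt{(n/N)\,C(f,\phi)}\Big|\le\sqrt{nE\Delta_n^2}.$$

This proves (ii). As $C(f,\phi)\le\|\phi'\|_\infty^2$, it also proves the uniformity claimed in Comment 2.

Finally, the assumptions of (iii) imply (3.4), because $n\,n_1^{-6\alpha}\to0$ and

$$n\|Rf\|_2^4=n\Big(\sum_{i\notin M_n}a_i^2\Big)^2\le n\sup_{i\notin M_n}c_i^4=O\big(|M_n|/n\big).\qquad\square$$

### 4.3. Proof of Corollary 1

We check (3.4). Below, $c$ denotes constants that do not depend on $n$, $t$ or $f\in\mathscr F$, and $*$ is convolution on the torus. One classical approximation bound controls both the projection and the preliminary estimator:

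$$\|W_t*f-f\|_3\le c\sum_{j=1}^dt_j^{-s_j}.\tag{4.5}$$

To prove it, let $w(y)=\int\chi(\xi)\cos(2\pi\xi y)\,d\xi$. This function decreases rapidly and has integral 1. Its moments of positive integer order vanish, because $\chi=1$ near 0. Comparison of Fourier coefficients shows that $W_t*f=V_1\cdots V_df$, where

$$V_jf(x)=\int_{\mathbb R}f(x-ye_j/t_j)\,w(y)\,dy.$$

Taylor's formula and (3.5) give $\|V_jf-f\|_\infty\le At_j^{-s_j}\int|y|^{s_j}|w(y)|\,dy$. Each $V_j$ has norm at most $\int|w|$ on bounded functions. So (4.5) follows from

$$V_1\cdots V_df-f=\sum_{j=1}^dV_1\cdots V_{j-1}(V_jf-f).$$

*The projection.* Take $t_j=m^{s'/(ds_j')}$, so that $\prod_jt_j=m$ and $|M_n|\le3^dm=o(n)$. The function $W_t*f$ lies in the range of $S_{M_n}$, and $t_j^{-s_j}\le m^{-s'/d}$. Hence

$$n\|f-S_{M_n}f\|_2^4\le n\|f-W_t*f\|_3^4\le c\,n\,m^{-4s'/d}\approx n^{(d-4s')/(d+4s')}\to0.$$

*The preliminary estimator in case* (a). The kernel $W_\tau$ has at most $3^d\kappa$ nonzero coefficients in the exponential Fourier basis, all in $[0,1]$. Thus $\|W_\tau\|_\infty$ and $\|W_\tau\|_2^2$ are at most $3^d\kappa$. For fixed $x$, the independent centered variables $Y_l=W_\tau(x-X_l)-W_\tau*f(x)$ therefore satisfy $E|Y_l|^\nu\le c\kappa^{\nu-1}$ for $2\le\nu\le6$.

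In the expansion of $E(\sum_{l>N}Y_l)^6$, a term vanishes unless each of its indices occurs at least twice. The surviving terms have $p\le3$ distinct indices. For each $p$ they contribute at most $cn_1^p\kappa^{6-p}\le c(n_1\kappa)^3$, since $\kappa\le n_1$. Integrating in $x$ gives $E\|\tilde f-W_\tau*f\|_6^6\le c(\kappa/n_1)^3$.

Now $|\hat f-f|\le|\tilde f-f|$ and $\|\cdot\|_3\le\|\cdot\|_6$. With (4.5), this yields

$$E\|\hat f-f\|_3^6\le c\big[(\kappa/n_1)^3+\kappa^{-6s/d}\big]\le c\,n_1^{-6s/(2s+d)}=o(1/n),$$

because $s>d/4$. All these bounds are uniform over $\mathscr F$.

*The preliminary estimator in case* (b). If $\bar f$ takes a value outside $J$, then $\|\bar f-f\|_\infty>\varepsilon$, whereas $|\hat f-f|\le b-a+\varepsilon$. Otherwise $\hat f=\bar f$. In both cases

$$\|\hat f-f\|_3\le\frac{b-a+\varepsilon}{\varepsilon}\,\|\bar f-f\|_\infty,$$

so $nE\|\hat f-f\|_3^6\to0$. □

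**COMMENT.** Let $d=1$, and let $f$ take values in $[a,b]$ and be Hölder of order $s>1/4$ on $[0,1]$, without being periodic. Put $\sigma=\min(s,1/3)$. The periodic extension satisfies $\|f(\cdot-y)-f\|_3\le c|y|^\sigma$, because the jump affects a set of measure at most $\min(|y|,1)$. Minkowski's inequality then gives (4.5) with exponent $\sigma$. Smoothness entered the proof only through (4.5), so (1.1) still holds in case (a), with $s$ and $s'$ both replaced by $\sigma$ in the construction.

## APPENDIX

### Semiparametric information bound

The optimality of $C(f,\phi)$ is classical [Koshevnik and Levit (1976)]. For completeness we derive it by the method of Gill and Levit (1995).

Let $\mathscr G$ be a set of densities satisfying H1, and let $f\in\mathscr G$. Suppose that there is a set $\mathscr H$ of bounded functions, dense in $\{h\in\mathbb L^2(P):Ph=0\}$, such that for each $h\in\mathscr H$ the density $f_t=f(1+th)$ belongs to $\mathscr G$ for all small $|t|$. Then, for every $\gamma>0$ and every sequence of estimators $T_n$,

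$$\liminf_{n\to\infty}\ \sup_{g\in\mathscr G,\ \|g-f\|_\infty\le\gamma}nE_g\big(T_n-T(g)\big)^2\ge C(f,\phi).\tag{A.1}$$

To see this, fix $h\in\mathscr H$ with $Ph^2>0$. The family $(f_t)$ has Fisher information $I(t)=P\big(h^2/(1+th)\big)$, and $\vartheta(t)=T(f_t)$ has derivative $\vartheta'(t)=P(\phi'(f_t)h)$. Both are continuous near 0. Let $\pi$ be a $C^1$ probability density on a small interval $[-t_0,t_0]$, vanishing at the endpoints, with $\int\pi'^2/\pi<\infty$. The van Trees inequality states that

$$\int E_{f_t}\big(T_n-\vartheta(t)\big)^2\pi(t)\,dt\ge\frac{\big(\int\vartheta'\pi\,dt\big)^2}{n\int I\pi\,dt+\int\pi'^2/\pi\,dt}.$$

Multiply by $n$, let $n\to\infty$, and then let $t_0\to0$. The left side of (A.1) is thus at least $[P(\phi'(f)h)]^2/Ph^2$. By density, the supremum of this ratio over $\mathscr H$ is $C(f,\phi)$, which proves (A.1).

For $\mathscr G=\mathscr F$, the assumption holds at every $f$ that satisfies (3.5) with a constant smaller than $A$ and has $\max(a,0)<\inf f\le\sup f<b$. One takes $h=u/f$, where $u$ ranges over the trigonometric polynomials with integral zero. The map $g\mapsto C(g,\phi)$ is continuous on $\mathscr F$ for the uniform norm. Therefore, when $s>d/4$, the uniformity in Corollary 1(a) shows that $\hat T_n$ attains (A.1) at such $f$ in the limit $\gamma\to0$.
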